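# The shape of a ghost cluster in the finite precision Lanczos algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without reorthogonalization, the Lanczos algorithm produces repeated approximations, or ghosts, of a single eigenvalue. We determine how they are arranged inside their cluster, assuming that the eigenvalue is simple and that the errors are polynomially small in terms of the iteration count and the relative gap. We show that (i) each copy of the matrix in Chen's backward model carries one ghost, and the copies fill in order, and (ii) for every pattern of errors, the offsets of the ghosts are the eigenvalues of an explicit signed path Laplacian plus a diagonal matrix, up to second-order terms and an index shift of at most three. The edge weights are running sums of the local errors. If the only errors are sufficiently small Gaussian errors in the matrix–vector products, and many ghosts form gradually, then the cluster has a Brownian limit shape and the fraction of ghosts above the eigenvalue follows the arcsine law. We prove that many ghosts do form gradually for an outlier close to a regular bulk spectrum.

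## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, and let $\lambda$ be a simple eigenvalue with unit eigenvector $u$. Starting from a unit vector $v_1$, with $\beta_0=0$, the Lanczos algorithm computes

$$
w_j=Av_j-\beta_{j-1}v_{j-1},\qquad \alpha_j=v_j^{\mathsf T}w_j,\qquad \beta_jv_{j+1}=w_j-\alpha_jv_j, \tag{1.1}
$$

where $\beta_j>0$ normalizes $v_{j+1}$. The coefficients from $k$ steps form a symmetric tridiagonal matrix $T_k$, whose eigenvalues are the Ritz values. When (1.1) is carried out inexactly, Ritz values typically keep arriving at $\lambda$, and a long run leaves a tight cluster of them. We call every member of this cluster a *ghost*, including the first.

Much is known about the size of the cluster. Paige proved that a stabilized Ritz value is close to an eigenvalue of $A$ [Pai76, Pai80], and Wülling studied the stabilization of clusters [Wül05]. Greenbaum showed that $T_k$ comes from an exact run on a larger matrix whose eigenvalues are near those of $A$ [Gre89]. Building on Paige's augmentation [Pai09, Pai10], Chen took this matrix to be a perturbation of $I_{k+1}\otimes A$ that is linear in the precision [Che26]. Cluster formation in long runs has also been examined experimentally [ADT14].

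The closest work to ours is that of Knyazev [Kny26a, Kny26b]. He uses Chen's model to explain the geometry of ghost Ritz *vectors* and to bound the backward error from both sides. In particular, he shows that a cluster of $r$ ghosts saturates $r$ copies of $A$, provided that a localization defect and a tail defect are small [Kny26b, Theorem 5.8].

These results do not say where the ghosts lie inside the cluster. Are they scattered independently about $\lambda$? Do about half of them overestimate it? Which errors is each one responding to?

### 1.1. Aim and organization

We answer these questions by showing that a cluster of $m$ ghosts is governed by the $m\times m$ matrix $H$ with quadratic form

$$
x^{\mathsf T}Hx=\sum_{r=0}^{m-1}c_r(x_r-x_{r+1})^2+\sum_{r=0}^{m-1}d_rx_r^2,\qquad x_m:=0. \tag{1.2}
$$

The number $d_r$ is a weighted sum of the errors made while ghost $r$ forms. The edge weight $c_r$, which may have either sign, accumulates the errors made while ghosts $0,\dots,r$ form.

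Section 2 recalls the backward model and states our assumption on the precision. Section 3 shows that the copies of $u$ in the model enter the Krylov space one at a time. This holds at every step, with no hypothesis on convergence or tails. Section 4 deduces that the ghosts interlace with the eigenvalues of $\lambda I+H$, with an index shift of at most three and an error quadratic in the precision. These sections are deterministic and apply to floating point arithmetic.

Section 5 treats sufficiently small Gaussian errors, of variance $\sigma^2$ per entry, in the matrix–vector products. If $m\to\infty$ ghosts form and most do so gradually, the weights $c_r$ behave like a random walk. The offsets $(\theta-\lambda)/(\sigma\sqrt m)$ of the ghosts $\theta$ are then distributed like

$$
W(t)\,(2-2\cos\vartheta),
$$

where $W$ is a single Brownian path and $(t,\vartheta)$ is uniform on $[0,1]\times[0,\pi]$. Such clusters are lopsided: with limiting probability about $0.41$, at least nine tenths of the ghosts lie on the same side of $\lambda$. Section 6 verifies the hypotheses of this limit law for an explicit class of inputs.

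We do not treat multiple eigenvalues, and we do not claim that floating point roundoff is Gaussian.

### 1.2. Notation

As in [Che26], $x\lesssim_k y$ means that $x$ is at most $y$ times a polynomial in $k$ with absolute coefficients and degree. We write $O_k(y)$ for a quantity whose norm is $\lesssim_k y$. Neither notation hides a dependence on $n$ or on the spectrum. Unmarked norms are Euclidean or spectral, $\operatorname{col}$ stacks blocks vertically, and $[X,Y]=XY-YX$.

## 2. Setup

### 2.1. The computed recurrence and its dilation

We use the arithmetic model of [Che26, Assumptions 2.1–2.3]. Each matrix–vector product, inner product, vector update and normalization in (1.1) has error at most $\varepsilon\le 1/(100k)$ relative to the norms of its operands. Fix a run of $k$ steps with $\beta_1,\dots,\beta_k>0$.

From now on, $v_j$ is the computed vector rescaled to unit length. Put $V_j=[v_1,\dots,v_j]$ and $\underline T_k=\operatorname{col}(T_k,\beta_ke_k^{\mathsf T})$. The local errors are

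$$
f_j=Av_j-\beta_{j-1}v_{j-1}-\alpha_jv_j-\beta_jv_{j+1},\qquad p_j=\beta_jv_j^{\mathsf T}v_{j+1},\qquad p_0=0.
$$

Let $F=[f_1,\dots,f_k]$, and let $M$ be Paige's upper triangular $k\times k$ matrix,

$$
M_{jj}=p_{j-1}-p_j,\qquad M_{ij}=v_i^{\mathsf T}f_j-f_i^{\mathsf T}v_j\quad(i<j). \tag{2.1}
$$

Let $R_j$ be the strict upper triangle of $V_j^{\mathsf T}V_j$. Put $C_j=(I+R_j)^{-1}$ and $K_j=I-C_j$, so that $K_j$ is strictly upper triangular. For $j\le k+1$, define

$$
\widehat V_j=[\hat v_1,\dots,\hat v_j]=\operatorname{col}\bigl(V_jC_j,\ V_jC_jK_j,\ \dots,\ V_jC_jK_j^{k}\bigr),\qquad \widehat A=I_{k+1}\otimes A.
$$

The blocks are numbered $0,\dots,k$. By triangularity these definitions are consistent as $j$ varies, and the nonzero blocks of $\hat v_j$ depend only on $v_1,\dots,v_j$.

**Proposition 2.1** ([Che26, Lemmas 5.1, 5.3, 5.5, 5.6 and Theorem 5.7]).

1. *$\|f_j\|,|p_j|\lesssim_k\varepsilon\|A\|$.*
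2. *$\widehat V_{k+1}$ has orthonormal columns, and $\hat v_1=\operatorname{col}(v_1,0,\dots,0)$.*
3. *$\underline T_kK_k-K_{k+1}\underline T_k=\operatorname{col}(L,0)$, where $L=C_kMC_k=O_k(\varepsilon\|A\|)$.*
4. *$\widehat E:=\widehat A\widehat V_k-\widehat V_{k+1}\underline T_k=O_k(\varepsilon\|A\|)$.*
5. *There is a symmetric $\Delta=O_k(\varepsilon\|A\|)$ with $(\widehat A+\Delta)\widehat V_k=\widehat V_{k+1}\underline T_k$.*

The entries (2.1) are computed in the proof of [Che26, Lemma 3.4]. Parts 2 and 4 give $\|\underline T_k\|\le\|A\|+\|\widehat E\|$.

Following [Kny26b], we also use the block shift and the block sum,

$$
S\operatorname{col}(x_0,\dots,x_k)=\operatorname{col}(x_1,\dots,x_k,0),\qquad \Sigma\operatorname{col}(x_0,\dots,x_k)=x_0+\dots+x_k.
$$

Since $K_j^{k+1}=0$ and $C_j=I-K_j$, we have $S\widehat V_j=\widehat V_jK_j$ and $\Sigma\widehat V_j=V_j$. Applying $S$ and $\Sigma$ to the definition of $\widehat E$, and using part 3, gives

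$$
S\widehat E=\widehat EK_k+\widehat V_kL,\qquad \Sigma\widehat E=F. \tag{2.2}
$$

### 2.2. Ghost profiles

Choose $0<\gamma\le\|A\|$ so that all other eigenvalues of $A$ are at distance at least $\gamma$ from the simple eigenvalue $\lambda$. We measure first-order and second-order effects by

$$
\mu=\frac{\varepsilon\|A\|}{\gamma},\qquad \rho=\frac{\mu^2\|A\|^2}{\gamma}=\frac{\varepsilon^2\|A\|^4}{\gamma^3}.
$$

Note that $\varepsilon\le\mu$ and $\mu^2\|A\|\le\rho$. The following assumption is in force throughout.

**Assumption 2.2.** *We have $\varepsilon\le(\gamma/\|A\|)^2/(\kappa_0k^{\kappa_0})$, where $\kappa_0\ge100$ is a sufficiently large absolute constant.*

Let $u_r$ be the vector with $u$ in block $r$ and zeros elsewhere. Then $P=\sum_ru_ru_r^{\mathsf T}$ is the spectral projector of $\widehat A$ at $\lambda$. The *profile* of ghost $r$ is

$$
\phi_r(j)=u_r^{\mathsf T}\hat v_j\quad(1\le j\le k+1),\qquad \phi_r=\widehat V_k^{\mathsf T}u_r\in\mathbb R^k.
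$$

Profiles with $r\notin\{0,\dots,k\}$ are zero. The identities for $S$ and $\Sigma$ give

$$
K_k^{\mathsf T}\phi_r=\phi_{r+1}\quad(r\ge0),\qquad \sum_r\phi_r(j)=u^{\mathsf T}v_j. \tag{2.3}
$$

Finally, let $\Pi_j=\widehat V_j\widehat V_j^{\mathsf T}$, with $\Pi_0=0$, and define

$$
(Q_j)_{rs}=u_r^{\mathsf T}\Pi_ju_s=\sum_{i\le j}\phi_r(i)\phi_s(i),\qquad \tau_j=\sum_{i\le j}(u^{\mathsf T}v_i)^2.
$$

Then $0\preceq Q_j\preceq I$, and by (2.3) the entries of $Q_j$ sum to $\tau_j$. In exact arithmetic $\tau_j\le1$. We will see that in general it counts the ghosts.

## 3. One ghost per copy

The next theorem says that $u_{r+1}$ does not begin to enter the Krylov space of the model until $u_r$ has finished entering it.

**Theorem 3.1** (The copies fill in order). *For $0\le r<s\le k$ and $1\le i\le j\le k$,*

$$
(Q_j)_{ss}\bigl(1-(Q_j)_{rr}\bigr)+(Q_j)_{rs}^2\lesssim_k\mu^2, \tag{3.1}
$$

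$$
|\phi_s(i)\phi_r(j)|\lesssim_k\mu. \tag{3.2}
$$

*Moreover, with $\langle x\rangle=\min\{1,\max\{0,x\}\}$,*

$$
Q_j=\operatorname{diag}\bigl(\langle\tau_j\rangle,\langle\tau_j-1\rangle,\dots,\langle\tau_j-k\rangle\bigr)+O_k(\mu). \tag{3.3}
$$

The shift maps $\hat v_j$ into the span of the earlier vectors. We first show that this remains nearly true after projecting with $P$.

**Lemma 3.2.** *For $1\le j\le k$ and $l\ge1$, we have $\|(I-\Pi_{j-1})PS^l\hat v_j\|\lesssim_k\mu$.*

*Proof.* Since $S\hat v_1=0$, we may assume $j\ge2$. Write $\Pi=\Pi_{j-1}$. The first $j-1$ columns of Proposition 2.1(4) give

$$
[\widehat A,\Pi]=\beta_{j-1}\bigl(\hat v_j\hat v_{j-1}^{\mathsf T}-\hat v_{j-1}\hat v_j^{\mathsf T}\bigr)+N,
$$

where $N=O_k(\varepsilon\|A\|)$ has rank at most $2k$.

Let $Z$ be a complex matrix that commutes with $\widehat A$ and satisfies $Z^{\mathsf T}=-Z$. Then

$$
0=\operatorname{tr}\bigl([\widehat A,\Pi]Z\bigr)=2\beta_{j-1}\hat v_{j-1}^{\mathsf T}Z\hat v_j+\operatorname{tr}(NZ),
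$$

and $|\operatorname{tr}(NZ)|\le2k\|N\|\|Z\|$. Since also $\hat v_j^{\mathsf T}Z\hat v_j=0$, we obtain

$$
\|[\widehat A,\Pi]Z\hat v_j\|\lesssim_k\varepsilon\|A\|\,\|Z\|. \tag{3.4}
$$

Now let $\Omega=S^l-(S^l)^{\mathsf T}$ and $G=(zI-\widehat A)^{-1}$, where $|z-\lambda|=\gamma/2$. Then $\|G\|\le2/\gamma$, and (3.4) applies to $Z=G\Omega$. Because $[G,\Pi]=G[\widehat A,\Pi]G$,

$$
\|[G,\Pi]\Omega\hat v_j\|\lesssim_k\varepsilon\|A\|/\gamma^2.
$$

Integrating around the circle gives $\|[P,\Pi]\Omega\hat v_j\|\lesssim_k\mu$.

The vector $S^l\hat v_j$ lies in the range of $\Pi$. The vector $(S^l)^{\mathsf T}\hat v_j$ is orthogonal to that range, since the range is invariant under $S$. Hence $\Pi\Omega\hat v_j=S^l\hat v_j$, and

$$
(I-\Pi)[P,\Pi]\Omega\hat v_j=(I-\Pi)PS^l\hat v_j.\qquad\square
$$

*Proof of Theorem 3.1.* We sum the left sides of (3.1) and bound the growth of the sum.

*Step 1: a potential.* Define

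$$
\begin{aligned}
D_j&=\sum_{r<s}\Bigl((Q_j)_{ss}\bigl(1-(Q_j)_{rr}\bigr)+(Q_j)_{rs}^2\Bigr)\\
&=\sum_ss\,(Q_j)_{ss}-\tfrac12\bigl((\operatorname{tr}Q_j)^2-\operatorname{tr}Q_j^2\bigr).
\end{aligned}
$$

Every term in the first line is nonnegative, and $D_0=0$. With $a_j=(\phi_r(j))_r$, we have $Q_j=Q_{j-1}+a_ja_j^{\mathsf T}$. Therefore

$$
D_j-D_{j-1}=\sum_ss\,\phi_s(j)^2+a_j^{\mathsf T}Q_{j-1}a_j-\|a_j\|^2\operatorname{tr}Q_{j-1}. \tag{3.5}
$$

*Step 2: a correlation identity.* For $l\in\mathbb Z$, let $\Gamma_{ij}(l)=\sum_r\phi_r(i)\phi_{r+l}(j)$. Expanding both sides shows that

$$
\sum_l\Gamma_{ij}(l)^2=\sum_l\Gamma_{ii}(l)\Gamma_{jj}(l). \tag{3.6}
$$

For $l\ge0$ we have $\Gamma_{ij}(l)=\hat v_i^{\mathsf T}PS^l\hat v_j$. Lemma 3.2 therefore gives $\Gamma_{ii}(l)=\Gamma_{ii}(-l)=O_k(\mu)$ for $l\ne0$.

Sum (3.6) over $i<j$. The right side becomes $\|a_j\|^2\operatorname{tr}Q_{j-1}+O_k(\mu^2)$. On the left, the terms with $l<0$ are nonnegative, and $l=0$ contributes $a_j^{\mathsf T}Q_{j-1}a_j$. By Pythagoras and Lemma 3.2, each $1\le l\le k$ contributes

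$$
\|\Pi_{j-1}PS^l\hat v_j\|^2=\sum_{s\ge l}\phi_s(j)^2+O_k(\mu^2).
$$

These contributions add up to $\sum_ss\,\phi_s(j)^2+O_k(\mu^2)$. Comparing with (3.5), we find $D_j-D_{j-1}\lesssim_k\mu^2$. Hence $D_j\lesssim_k\mu^2$, which proves (3.1).

*Step 3: the remaining claims.* For $i<j$, we have $\phi_s(i)^2\le(Q_{j-1})_{ss}$ and $\phi_r(j)^2\le1-(Q_{j-1})_{rr}$. For $i=j$, we have $\phi_s(j)\phi_r(j)=(Q_j-Q_{j-1})_{rs}$. In both cases (3.2) follows from (3.1).

Let $r_0$ be the first index with $1-(Q_j)_{r_0r_0}>\sqrt{D_j}$. It exists because $(Q_j)_{kk}=0$ and $D_j<1$. The earlier diagonal entries are within $\sqrt{D_j}$ of one. By the definition of $D_j$, the later diagonal entries and all off-diagonal entries are at most $\sqrt{D_j}$ in magnitude. Summing the entries gives $\tau_j=r_0+(Q_j)_{r_0r_0}+O_k(\mu)$. Since $\langle\cdot\rangle$ is $1$-Lipschitz, (3.3) follows. $\square$

## 4. The cluster as a path Laplacian

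Let $m=\lfloor\tau_{k-1}-\tfrac12\rfloor$, and assume $m\ge1$. By (3.3), ghosts $0,\dots,m-1$ are essentially complete at step $k-1$, and the next is under way. Set $c_{-1}=0$ and, for $0\le r<m$,

$$
c_r=\sum_{s\le r}\phi_s^{\mathsf T}M\phi_s,\qquad d_r=-u^{\mathsf T}F\phi_r. \tag{4.1}
$$

Let $H$ be the symmetric matrix defined by (1.2). It is tridiagonal, with $H_{rr}=c_{r-1}+c_r+d_r$ and $H_{r,r+1}=-c_r$. Denote its eigenvalues by $h_1\le\dots\le h_m$.

**Theorem 4.1** (Structure of a ghost cluster). *The number of Ritz values within $\gamma/2$ of $\lambda$ is $m+q$ for some $0\le q\le3$. Denote them by $\theta_1\le\dots\le\theta_{m+q}$. There is $0\le\rho'\lesssim_k\rho$ such that*

$$
\theta_i-\rho'\le\lambda+h_i\le\theta_{i+q}+\rho',\qquad 1\le i\le m.
$$

**Remark 4.2.** When $q=0$, the theorem locates every ghost to second order. Neither $m$ nor $H$ depends on $\gamma$. One may therefore decrease $\gamma$, subject to Assumption 2.2, to exclude Ritz values that are still approaching the cluster.

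### 4.1. Approach sketch

The profiles $\phi_0,\dots,\phi_{m-1}$ are nearly orthonormal approximate eigenvectors of $T_k$, so we compress $T_k-\lambda I$ to their span. By the first identity in (2.2), consecutive entries along a diagonal of the compression differ by $-\phi_s^{\mathsf T}L\phi_r$. Since $L$ is upper triangular and the profiles are ordered in time, this difference is negligible for $s>r$. The compression is thus tridiagonal, and its subdiagonal is a running sum. The second identity in (2.2) supplies the column sums, and with them the diagonal.

### 4.2. Compression to the profiles

**Lemma 4.3.** *The matrix $\Phi=[\phi_0,\dots,\phi_{m-1}]$ satisfies*

$$
\Phi^{\mathsf T}\Phi=I+O_k(\mu^2),\qquad (T_k-\lambda I)\Phi=O_k(\mu\|A\|),
$$

$$
\Phi^{\mathsf T}(T_k-\lambda I)\Phi=H+O_k(\mu^2\|A\|).
$$

*Proof.* Throughout, $0\le r<m$, and $\doteq$ denotes equality up to $O_k(\mu^2\|A\|)$.

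*Step 1: complete ghosts.* By (3.3), $(Q_{k-1})_{mm}\ge1/3$. Then (3.1) gives

$$
\|(I-\Pi_{k-1})u_r\|^2=1-(Q_{k-1})_{rr}\lesssim_k\mu^2.
$$

This proves the first claim, since $\phi_r^{\mathsf T}\phi_s=\delta_{rs}-u_r^{\mathsf T}(I-\Pi_k)u_s$. It also gives

$$
\widehat V_k\phi_r=u_r+O_k(\mu),\qquad \phi_r(k),\ \phi_r(k+1)=O_k(\mu). \tag{4.2}
$$

Applying $\widehat V_k^{\mathsf T}S$ and $\Sigma$ to the first relation in (4.2), we get

$$
K_k\phi_r=\phi_{r-1}+O_k(\mu),\qquad V_k\phi_r=u+O_k(\mu). \tag{4.3}
$$

*Step 2: the residual.* Since $u_s^{\mathsf T}(\widehat A-\lambda I)=0$,

$$
(T_k-\lambda I)\phi_s=-\widehat E^{\mathsf T}u_s-\beta_k\phi_s(k+1)e_k.
$$

With (4.2), this proves the second claim. Define $X_{s,r}=-u_s^{\mathsf T}\widehat E\phi_r$ for $0\le s\le k$, and $X_{s,-1}=0$. For $s<m$, the same identity gives

$$
\phi_r^{\mathsf T}(T_k-\lambda I)\phi_s=X_{s,r}-\beta_k\phi_s(k+1)\phi_r(k)\doteq X_{s,r}.
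$$

In particular, $X_{s,r}\doteq X_{r,s}$ for $s<m$.

*Step 3: the off-diagonal entries.* For $s<k$ we have $u_{s+1}^{\mathsf T}=u_s^{\mathsf T}S$. Thus (2.2) and (4.3) give $X_{s+1,r}\doteq X_{s,r-1}-\phi_s^{\mathsf T}L\phi_r$. Iterating, for $r\le s<k$,

$$
X_{s+1,r}\doteq-\sum_{i=0}^r\phi_{s-i}^{\mathsf T}L\phi_{r-i}. \tag{4.4}
$$

By (3.2), every upper triangular $U=O_k(\varepsilon\|A\|)$ satisfies

$$
\phi_b^{\mathsf T}U\phi_a=\sum_{i\le j}U_{ij}\phi_b(i)\phi_a(j)\doteq0\qquad(b>a). \tag{4.5}
$$

Taking $U=L$, we see from (4.4) that $X_{s,r}\doteq0$ for $s\ge r+2$. Next, $L=(I-K_k)M(I-K_k)$, so (2.3), (4.3) and (4.5) give

$$
\phi_r^{\mathsf T}L\phi_r\doteq(\phi_r-\phi_{r+1})^{\mathsf T}M(\phi_r-\phi_{r-1})\doteq\phi_r^{\mathsf T}M\phi_r.
$$

Hence (4.4) with $s=r$ reads $X_{r+1,r}\doteq-c_r$. The entries above the diagonal follow by symmetry.

*Step 4: the diagonal.* By (2.2), $\sum_{s=0}^kX_{s,r}=-u^{\mathsf T}\Sigma\widehat E\phi_r=d_r$. Subtracting the off-diagonal entries leaves $X_{r,r}\doteq c_{r-1}+c_r+d_r$. $\square$

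### 4.3. From the compression to the Ritz values

The next bound does not require $m\ge1$.

**Lemma 4.4.** *At most $\tau_k+7/5$ Ritz values lie within $\gamma/2$ of $\lambda$.*

*Proof.* Suppose there are $m'$ of them. In the span of their eigenvectors, the condition $e_k^{\mathsf T}y=0$ defines a subspace of dimension at least $m'-1$. For a unit vector $y$ in this subspace,

$$
(\widehat A-\lambda I)\widehat V_ky=\widehat V_k(T_k-\lambda I)y+\widehat Ey.
$$

It follows that $\|(I-P)\widehat V_ky\|\le\tfrac12+O_k(\mu)$, and hence $\|P\widehat V_ky\|^2\ge0.7$.

The matrices $\widehat V_k^{\mathsf T}P\widehat V_k$ and $Q_k$ have the same nonzero eigenvalues. So at least $m'-1$ eigenvalues of $Q_k$ are at least $0.7$. By (3.3), at least $m'-1$ integers $r\ge0$ satisfy $\tau_k-r\ge0.6$. Thus $m'-1\le\tau_k+0.4$. $\square$

*Proof of Theorem 4.1.* Since $\tau_k\le\tau_{k-1}+1<m+5/2$, Lemma 4.4 gives $q\le3$.

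Let $Y$ contain orthonormal eigenvectors for the $\theta_i$, and put $\Theta=\operatorname{diag}(\theta_i-\lambda)$. Write $\Phi=YZ+\Phi_\perp$ with $Y^{\mathsf T}\Phi_\perp=0$. By Lemma 4.3,

$$
\|\Phi_\perp\|\le\frac2\gamma\|(T_k-\lambda I)\Phi\|\lesssim_k\frac{\mu\|A\|}{\gamma}.
$$

The same lemma then gives $Z^{\mathsf T}Z=I+O_k(\rho/\gamma)$ and

$$
Z^{\mathsf T}\Theta Z=\Phi^{\mathsf T}(T_k-\lambda I)\Phi-\Phi_\perp^{\mathsf T}(T_k-\lambda I)\Phi=H+O_k(\rho).
$$

By Assumption 2.2, $Z$ has rank $m$, so $q\ge0$. Since $\|\Theta\|\le\gamma/2$, replacing $Z$ by $Z(Z^{\mathsf T}Z)^{-1/2}$ changes $Z^{\mathsf T}\Theta Z$ by $O_k(\rho)$. Hence $H$ is within $O_k(\rho)$ of an orthogonal compression of $\Theta$ of codimension $q$. Cauchy interlacing and Weyl's inequality finish the proof. $\square$

**Remark 4.5.** A single error affects all later ghosts. Take $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $\lambda=1$ and $v_1=e_1$. Let the first product be returned as $(1-\varepsilon)e_2$, and let everything else be exact. Then the $\beta_j$ alternate between $1-\varepsilon$ and $\varepsilon$, and $\phi_r=(e_{2r+1}+e_{2r+2})/\sqrt2$ for $r<m$. Formula (4.1) gives $d_0=-\varepsilon/2$, $d_r=0$ for $r>0$, and $c_r=-\varepsilon/2$ for all $r$. The eigenvalues of $H$ are $-\varepsilon\bigl(1-\cos\frac{i\pi}{m+1}\bigr)$, all of which are negative.

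### 4.4. The edge weights

We now rewrite $c_r-c_{r-1}$ so that the coefficient of $f_j$ depends only on $v_1,\dots,v_j$. Define

$$
x_{r,j}=\sum_{i\le j}\phi_r(i)v_i,\qquad z_{r,j}=x_{r,j-1}+x_{r,j}-u.
$$

**Lemma 4.6.** *For $r<m$ and $j\le k$,*

$$
c_r-c_{r-1}=\sum_{i\le k}\phi_r(i)\,z_{r,i}^{\mathsf T}f_i+\sum_{i\le k}\phi_r(i)^2(p_{i-1}-p_i)+O_k(\rho),
$$

$$
\|z_{r,j}\|^2=1-\phi_r(j)^2+O_k(\mu),\qquad u^{\mathsf T}z_{r,j}=(Q_{j-1})_{rr}+(Q_j)_{rr}-1+O_k(\mu).
$$

*Proof.* By (2.1), the strict upper triangle of $M$ contributes

$$
\sum_i\phi_r(i)f_i^{\mathsf T}\bigl(x_{r,i-1}-(x_{r,k}-x_{r,i})\bigr)
$$

to $\phi_r^{\mathsf T}M\phi_r$. Since $x_{r,k}=u+O_k(\mu)$ by (4.3), the first claim follows.

By (2.3) and (3.1), $u^{\mathsf T}x_{r,j}=\sum_s(Q_j)_{rs}=(Q_j)_{rr}+O_k(\mu)$. This gives the last claim.

Finally, $R_k=K_k+K_k^2+\cdots$, so $v_j^{\mathsf T}x_{r,j-1}=(R_k^{\mathsf T}\phi_r)_j=\sum_{s>r}\phi_s(j)$. By (3.2),

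$$
\|x_{r,j}\|^2-\|x_{r,j-1}\|^2=\phi_r(j)^2+O_k(\mu).
$$

Hence $\|x_{r,j}\|^2=(Q_j)_{rr}+O_k(\mu)$, and therefore $\|2x_{r,j}-u\|^2=1+O_k(\mu)$. The vector $z_{r,j}$ is the midpoint of $2x_{r,j-1}-u$ and $2x_{r,j}-u$, which differ by $2\phi_r(j)v_j$. The parallelogram law gives the remaining claim. $\square$

Let $\omega$ be the largest of the numbers $|c_r-c_{r-1}|$ and $|d_r|$, and let $\eta$ be the largest of the $\|f_j\|$ and $|p_j|$. Lemma 4.6 gives

$$
\omega\le\eta\bigl(2+\max_{r<m}\|\phi_r\|_1\bigr)+O_k(\rho).
$$

Thus $\omega$ is on the scale of the error made while one ghost forms. Even when the weights grow far beyond $\omega$, the Laplacian structure keeps many ghosts accurate.

**Corollary 4.7** (Ghosts crowd at the eigenvalue). *For $1\le l\le m$, at least $l-3$ Ritz values satisfy*

$$
|\theta-\lambda|\le\pi^2(l/m)^2\max_r|c_r|+3\omega+O_k(\rho).
$$

*In particular, at least $\lfloor\sqrt m\rfloor-3$ of them are within $13\omega+O_k(\rho)$ of $\lambda$.*

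*Proof.* With $x_{-1}=x_m=0$,

$$
(Hx)_r=c_r(2x_r-x_{r-1}-x_{r+1})-(c_r-c_{r-1})(x_r-x_{r-1})+d_rx_r.
$$

The lowest $l$ eigenvalues of the $m\times m$ second difference matrix lie in $[0,\pi^2(l/m)^2]$. On the span of their eigenvectors,

$$
\|Hx\|\le\bigl(\pi^2(l/m)^2\max_r|c_r|+3\omega\bigr)\|x\|.
$$

So $l$ eigenvalues of $H$ obey this bound in magnitude, and Theorem 4.1 applies. The last claim uses $\max_r|c_r|\le m\omega$. $\square$

## 5. Random errors

We now suppose that $Av_j$ is returned as $Av_j-f_j$, where the $f_j$ are independent $N(0,\sigma^2I_n)$ vectors and $n\ge2$. All other operations are exact. Then $p_j=0$, and almost surely the run does not terminate.

Given $m$, we examine the cluster at the step

$$
k_m=\min\{j:\tau_{j-1}\ge m+\tfrac12\}.
$$

Since $\tau_j$ increases by at most one per step, the integer defined in Section 4 equals $m$ at this step. The objects $H$, $\phi_r$, $q$ and $\theta_i$ now refer to step $k_m$, while $k\ge m$ is a deterministic horizon.

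All limits are along a sequence of instances $(A,v_1,\lambda,\gamma,\sigma,m,k)$ with

$$
m\to\infty,\qquad k^{\kappa_1}\,n\sigma\|A\|^2/\gamma^3\to0, \tag{5.1}
$$

where $\kappa_1$ is a sufficiently large absolute constant. By Markov's inequality, the event

$$
\mathcal G=\Bigl\{\max_{j\le k}\|f_j\|\le k\sigma\sqrt n\Bigr\}
$$

has probability at least $1-1/k$. On $\mathcal G$, the preceding sections apply at every step up to $k$, with $\varepsilon=k\sigma\sqrt n/\|A\|$. Condition (5.1) ensures that Assumption 2.2 eventually holds, and that the terms $O_k(\mu)$ and $O_k(\rho)/\sigma$ appearing below tend to zero.

We use two conditions on the run.

- **(A)** The ghosts appear: $\mathbb P(k_m\le k)\to1$.
- **(B)** They form gradually: $\frac1m\sum_{j\le k_m}(u^{\mathsf T}v_j)^4\to0$ in probability.

To interpret (B), note that $(u^{\mathsf T}v_j)^4=\sum_r\phi_r(j)^4+O_k(\mu)$ by (2.3) and (3.2). Also $\sum_{r\ge m}\|\phi_r\|^2\le3$ by (3.3). Under (A), condition (B) is therefore equivalent to

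$$
\frac1m\sum_{r<m}\|\phi_r\|_4^4\to0\quad\text{in probability}. \tag{5.2}
$$

That is, most profiles are spread over many steps.

### 5.1. A Gaussian coupling

The profiles depend on the errors in a complicated way. The next lemma shows that the entries of $H$ nevertheless have a simple description.

**Lemma 5.1.** *Assume (5.1) and (A). On an extended probability space there are $2m$ independent standard normal variables $g_r,g_r'$, and standard normal variables $g_r''$ independent of one another and of the run, such that, uniformly in $r<m$,*

$$
\frac{c_r}{\sigma}=\sum_{s\le r}g_s-\sum_{s\le r}\|\phi_s\|_4^2\,g_s''+o_{\mathbb P}(1),\qquad \frac{d_r}{\sigma}=g_r'+o_{\mathbb P}(1).
$$

*Proof.* Let $B_j$ be the $n\times2m$ matrix whose first $m$ columns are $\phi_r(j)z_{r,j}$ and whose last $m$ columns are $-\phi_r(j)u$. It is determined by $f_1,\dots,f_{j-1}$. Let $\mathcal G'=\mathcal G\cap\{k_m\le k\}$. On this event, Lemma 4.6 shows that $\sum_{j\le k_m}B_j^{\mathsf T}f_j$ lists the numbers $c_r-c_{r-1}$ and $d_r$, up to $O_k(\rho)$.

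*Step 1: the covariance.* Put $N=\operatorname{diag}(\|\phi_r\|_4^2)_{r<m}\oplus0_{m\times m}$. We claim that on $\mathcal G'$,

$$
\Bigl\|\sum_{j\le k_m}B_j^{\mathsf T}B_j-(I-N^2)\Bigr\|\le\delta \tag{5.3}
$$

for a deterministic $\delta\lesssim_k\mu$. The diagonal entries are given by Lemmas 4.3 and 4.6. Entries involving two different ghosts contain the factors $\phi_r(j)\phi_s(j)$, and are $O_k(\mu)$ by (3.2). For the remaining entries, write $t_j=(Q_j)_{rr}$. Lemma 4.6 gives, up to $O_k(\mu)$,

$$
\sum_{j\le k_m}\phi_r(j)^2u^{\mathsf T}z_{r,j}=\sum_{j\le k_m}(t_j-t_{j-1})(t_j+t_{j-1}-1)=t_{k_m}^2-t_{k_m}.
$$

This is $O_k(\mu)$ by Lemma 4.3, which proves (5.3).

*Step 2: completion to an exact Gaussian.* Let $J$ be the largest $j\le\min\{k,k_m\}$ with $\sum_{i\le j}B_i^{\mathsf T}B_i\preceq(1+\delta)I$. The event $\{j\le J\}$ is determined by $f_1,\dots,f_{j-1}$. Take $g''\sim N(0,I_{2m})$ independent of the run, and define

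$$
\Lambda=(1+\delta)I-\sum_{j\le J}B_j^{\mathsf T}B_j,\qquad X=\frac1\sigma\sum_{j\le J}B_j^{\mathsf T}f_j+\Lambda^{1/2}g''.
$$

For $t\in\mathbb R^{2m}$, integrate first over $g''$ and then over $f_k,\dots,f_1$. This gives

$$
\mathbb E\,e^{\mathrm i t^{\mathsf T}X}=e^{-(1+\delta)\|t\|^2/2}\;\mathbb E\prod_{j\le J}e^{\mathrm i(B_jt)^{\mathsf T}f_j/\sigma+\|B_jt\|^2/2}=e^{-(1+\delta)\|t\|^2/2}.
$$

Thus $(g,g')=X/\sqrt{1+\delta}$ is a standard normal vector.

On $\mathcal G'$, (5.3) gives $J=k_m$ and $\|\Lambda-N^2\|\le2\delta$. Hence $\|\Lambda^{1/2}-N\|\le\sqrt{2\delta}$. Replacing $\Lambda^{1/2}$ by $N$, and $X$ by $(g,g')$, therefore changes all sums of coordinates by $O_{\mathbb P}(m\sqrt\delta)$, uniformly. This is $o_{\mathbb P}(1)$ by (5.1). $\square$

### 5.2. The limit shape

For a continuous function $W$ on $[0,1]$, let $\nu_W$ be the distribution of $W(t)(2-2\cos\vartheta)$ when $(t,\vartheta)$ is uniform on $[0,1]\times[0,\pi]$.

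**Theorem 5.2** (Brownian limit and arcsine law). *Assume (5.1) and (A), and put $y_i=(\theta_i-\lambda)/(\sigma\sqrt m)$. Then $y_4$ and $y_{m+q-3}$ are bounded in probability. If (B) also holds, then*

$$
\Bigl(\frac1{m+q}\sum_i\delta_{y_i},\ \ y_4,\ \ y_{m+q-3}\Bigr)\longrightarrow\bigl(\nu_W,\ 4\min W,\ 4\max W\bigr)
$$

*in distribution, where $W$ is a standard Brownian motion on $[0,1]$ and measures carry the weak topology. In that case, for $0\le x\le1$,*

$$
\mathbb P\Bigl(\frac{\#\{i:\theta_i>\lambda\}}{m+q}\le x\Bigr)\longrightarrow\frac2\pi\arcsin\sqrt x.
$$

*Proof.* Since $\sum_r(x_r-x_{r+1})^2\le4\|x\|^2$, the form (1.2) gives

$$
4\min_{r\ge-1}c_r-\max_r|d_r|\le h_1\le h_m\le4\max_{r\ge-1}c_r+\max_r|d_r|. \tag{5.4}
$$

By Lemma 5.1, $\max_r|d_r|=O_{\mathbb P}(\sigma\sqrt{\log m})$. Conditionally on the run, Kolmogorov's inequality bounds all the partial sums involving $g''$ by

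$$
O_{\mathbb P}\Bigl(\bigl(\textstyle\sum_{s<m}\|\phi_s\|_4^4\bigr)^{1/2}\Bigr).
$$

This is always $O_{\mathbb P}(\sqrt m)$, as are the partial sums of $g$. The first claim follows from (5.4) and Theorem 4.1.

Now assume (B). By (5.2), the sums involving $g''$ are $o_{\mathbb P}(\sqrt m)$. By Donsker's theorem and the Skorokhod representation, we may assume that almost surely

$$
\max_{r<m}\Bigl|\frac{c_r}{\sigma\sqrt m}-W(r/m)\Bigr|\to0,\qquad \max_{r<m}\frac{|d_r|}{\sigma\sqrt m}\to0,
$$

and that the interlacing of Theorem 4.1 eventually holds with $\rho'=o(\sigma)$.

We use the moment argument of Kac, Murdock and Szegő [KMS53]. Let $\bar H=H/(\sigma\sqrt m)$ and fix $l\ge1$. The entry $(\bar H^l)_{rr}$ involves only rows within distance $l$ of $r$. By uniform continuity of $W$, it equals $\binom{2l}{l}W(r/m)^l+o(1)$, uniformly for $r$ at distance more than $l$ from the ends. The norms $\|\bar H\|$ are bounded, so

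$$
\frac1m\operatorname{tr}\bar H^l\to\binom{2l}{l}\int_0^1W(t)^l\,dt=\int x^l\,d\nu_W(x).
$$

The eigenvalue distribution of $\bar H$ therefore converges to $\nu_W$. By interlacing, so does the distribution of the $y_i$.

The support of $\nu_W$ is $[4\min W,4\max W]$, so $\limsup y_4\le4\min W$. On the other hand, $\theta_4\ge\lambda+h_1-\rho'$, and (5.4) gives $\liminf y_4\ge4\min W$. The upper end is treated in the same way.

Almost surely the zero set of $W$ has measure zero, so $\nu_W(\{0\})=0$. The fraction of positive $y_i$ thus converges to the measure of $\{t\in[0,1]:W(t)>0\}$. By Lévy's arcsine law, this measure has distribution function $\frac2\pi\arcsin\sqrt x$; see [MP10, Chapter 5]. $\square$

**Remark 5.3.** The backward error bound of Proposition 2.1 is of order $\sigma\sqrt n$ times a polynomial in $k$. Under (5.1) and (A), all but six members of the cluster are within $O_{\mathbb P}(\sigma\sqrt m)$ of $\lambda$, with no factor of $n$ or $k$. Under (B), this order is exact.

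## 6. An outlier next to a regular bulk

We finish by deriving (A) and (B) from conditions on the input alone. Let $\varsigma$ be the semicircle probability measure on $[-2,2]$, and let $\|\cdot\|_\varsigma$ be the norm of $L^2(\varsigma)$. Condition (6.1) below is a regularity assumption in the spirit of [CT24].

**Theorem 6.1.** *In the error model of Section 5, assume (5.1). Suppose that $\lambda=2+\gamma$ with $\gamma\to0$, that all other eigenvalues lie in $[-2,2]$, and that $k\ge5000\,m\gamma^{-2}\log(1/\sigma)$. Suppose also that, for a fixed constant $C$,*

$$
\|\chi\|_\varsigma\le C\,\|\chi(A)(I-uu^{\mathsf T})v_1\| \tag{6.1}
$$

*for every real polynomial $\chi$ of degree at most $k$. Then (A) and (B) hold, and hence so do all the conclusions of Theorem 5.2.*

**Remark 6.2.** For an example, take $\gamma=1/m$, $k=m^4$, $n=k+2$ and $\sigma=m^{-b}$, with any fixed $b>4\kappa_1+7$. Let $A$ be diagonal, with entries $2+\gamma$ and $2\cos\frac{(2i-1)\pi}{2(n-1)}$ for $1\le i<n$. Let $v_1$ have equal entries. Gauss–Chebyshev quadrature on these nodes is exact for $\chi^2$, and $\varsigma$ is at most twice the Chebyshev probability measure. So (6.1) holds with $C=2$.

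The proof of (A) is a weighted energy estimate of Agmon type [Agm82]. The proof of (B) uses a finite version of the Killip–Simon sum rule [KS03]. We work on $\mathcal G$, where eventually $\|\underline T_k\|\le3$.

*Proof of (A).* Write $\xi_j=u^{\mathsf T}v_j$ and $\zeta_j=u^{\mathsf T}f_j$. The $\zeta_j$ are independent $N(0,\sigma^2)$ variables, $\xi_j$ is determined by $f_1,\dots,f_{j-1}$, and

$$
\bigl((\lambda I-T_k)\xi\bigr)_j=\zeta_j\qquad(j<k). \tag{6.2}
$$

Let $\ell=\lceil1500\gamma^{-2}\log(1/\sigma)\rceil$, and fix a window of $3\ell$ consecutive indices in $\{2,\dots,k-1\}$. We construct a vector supported there whose Rayleigh quotient exceeds $\lambda-\gamma/2$.

Put $a=\sqrt{\gamma/24}$. Inside the window let $\psi_j=(1+a)^{-l_j}$, where $l_j$ is the distance from $j$ to the middle third. Outside it let $\psi_j=0$. For $y_j=\psi_j\xi_j$, (6.2) gives

$$
y^{\mathsf T}(\lambda I-T_k)y=\sum_j\psi_j^2\xi_j\zeta_j+\sum_j\beta_j\xi_j\xi_{j+1}(\psi_{j+1}-\psi_j)^2. \tag{6.3}
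$$

Inside the window, $(\psi_{j+1}-\psi_j)^2\le a^2\psi_j\psi_{j+1}$. Including the two boundary terms, the second sum in (6.3) is at most

$$
3a^2\|y\|^2+6(1+a)^{-2\ell}\le\frac\gamma8\|y\|^2+\sigma^2.
$$

For the first sum, take $s=\gamma/(4\sigma^2)$. The variable

$$
\exp\Bigl(s\sum_j\psi_j^2\xi_j\zeta_j-\tfrac12s^2\sigma^2\sum_j\psi_j^4\xi_j^2\Bigr)
$$

has mean one. So with probability at least $1-\sigma$, the first sum is at most $\frac\gamma8\|y\|^2+4\sigma^2\gamma^{-1}\log(1/\sigma)$.

Next we bound $\|y\|$ from below. At the $\ell-2$ interior indices of the middle third, (6.2) holds with $y$ in place of $\xi$. The sum of $\zeta_j^2$ over these indices is therefore at most $36\|y\|^2$. By the chi-squared tail bound, this sum is at least $\sigma^2\ell/2$ with probability at least $1-\sigma$. Then $\|y\|^2\ge\sigma^2\ell/72$, and

$$
y^{\mathsf T}(\lambda I-T_k)y\le\frac\gamma4\|y\|^2+\frac{5\sigma^2}{\gamma}\log\frac1\sigma<\frac\gamma2\|y\|^2.
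$$

For large $m$ there is room for $m+3$ disjoint, nonadjacent windows. Since $m\sigma\to0$, the inequality holds for all of them with probability tending to one. The resulting vectors are orthogonal and are not coupled by $T_k$. Hence $T_k$ has at least $m+3$ eigenvalues above $\lambda-\gamma/2$, and none exceeds $\lambda+\|\widehat E\|$. Lemma 4.4 gives $\tau_k\ge m+8/5$. Thus $\tau_{k-1}\ge m+1/2$, that is, $k_m\le k$. $\square$

*Proof of (B).* Assume $k_m\le k$, and use the backward model $\widetilde A=\widehat A+\Delta$ of the first $k_m$ steps. Write $T=T_{k_m}$, and let $\chi$ be its characteristic polynomial. By Proposition 2.1(5),

$$
\|\chi(\widetilde A)\hat v_1\|=\beta_1\cdots\beta_{k_m}.
$$

*Step 1: a lower bound on this product.* Let $\widetilde P$ be the spectral projector of $\widetilde A$ for the eigenvalues within $\gamma/2$ of $\lambda$. The resolvent integral gives $\widetilde P=P+O_k(\mu)$. So $X=\widehat A(I-P)$ and $\widetilde X=\widetilde A(I-\widetilde P)$ differ by $O_k(\mu)$, and $\|X\|\le2$.

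Consider the Bernstein ellipse about $[-2,2]$ with parameter $1+1/k$. Its distance from the interval is of order $k^{-2}$. Expanding $\chi$ in Chebyshev polynomials of the second kind shows that $|\chi|\lesssim_k\|\chi\|_\varsigma$ on it. Cauchy's formula therefore gives

$$
\chi(\widetilde X)(I-\widetilde P)\hat v_1=\chi(X)(I-P)\hat v_1+O_k(\mu\|\chi\|_\varsigma).
$$

The left side equals $(I-\widetilde P)\chi(\widetilde A)\hat v_1$. The first term on the right has norm $\|\chi(A)(I-uu^{\mathsf T})v_1\|$. By (6.1), eventually

$$
\|\chi\|_\varsigma\le2C\,\beta_1\cdots\beta_{k_m}. \tag{6.4}
$$

*Step 2: the sum rule.* The logarithmic potential of $\varsigma$ is

$$
\int\log|\theta-x|\,d\varsigma(x)=\frac{\theta^2}4-\frac12-\frac12\int_2^{\max\{2,|\theta|\}}\sqrt{x^2-4}\,dx.
$$

For $|\theta|\le3$, the last term is at most $(|\theta|-2)_+^{3/2}$ in magnitude. Sum this identity over the eigenvalues of $T$. Using Jensen's inequality, (6.4) and $\beta_{k_m}\le3$, we obtain

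$$
\frac14\sum_{j\le k_m}\alpha_j^2+\frac12\sum_{j<k_m}(\beta_j^2-1-2\log\beta_j)\le\sum_\theta(|\theta|-2)_+^{3/2}+O(1). \tag{6.5}
$$

All Ritz values lie in $[-2-\|\Delta\|,\lambda+\|\Delta\|]$, and at most $m+3$ are within $\gamma/2$ of $\lambda$. At most one lies in $(2+\|\Delta\|,\lambda-\gamma/2)$, because any two Ritz values of the exact run on $\widetilde A$ enclose an eigenvalue of $\widetilde A$. The right side of (6.5) is thus at most

$$
(m+4)(2\gamma)^{3/2}+k\|\Delta\|^{3/2}+O(1)=o(m).
$$

Let $T^0$ be the tridiagonal matrix with zero diagonal and unit off-diagonals. Since $\beta^2-1-2\log\beta\ge(\beta-1)^2$, (6.5) gives $\|T-T^0\|_{\mathsf F}^2=o(m)$.

*Step 3: the profiles are spread out.* We have $\|\Phi\Phi^{\mathsf T}\|_{\mathsf F}\le\sqrt m$ and $\lambda>2$. By Lemma 4.3,

$$
\sum_{r<m}\phi_r^{\mathsf T}(2I-T^0)\phi_r\le\operatorname{tr}\bigl(\Phi^{\mathsf T}(\lambda I-T)\Phi\bigr)+\sqrt m\,\|T-T^0\|_{\mathsf F}=o(m).
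$$

For a vector $\phi$ extended by zero at both ends, $\phi^{\mathsf T}(2I-T^0)\phi=\sum_j(\phi(j+1)-\phi(j))^2$. If $\|\phi\|\le1$, telescoping $\phi(j)^2$ and applying Cauchy–Schwarz gives

$$
\|\phi\|_4^4\le\max_j\phi(j)^2\le2\bigl(\phi^{\mathsf T}(2I-T^0)\phi\bigr)^{1/2}.
$$

Summing over the profiles and applying Cauchy–Schwarz again, we obtain $\sum_{r<m}\|\phi_r\|_4^4=o(m)$. This is (5.2). $\square$
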